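# Single-Peakedness Can Make Scoring Rules Hard to Manipulate, Without Weights or Truncated Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menon and Larson found a voting rule that is easy to manipulate in general but NP-complete to manipulate in single-peaked electorates. Their example uses weighted voters and top-truncated ballots. We show that neither is needed. There are positional scoring rules with four distinct scores for which unweighted coalitional manipulation with complete votes is in P in general and NP-complete in single-peaked electorates. With three distinct scores the single-peaked problem is always in P. For four-score rules whose scores drop at algebraic fractions $\theta_1<\theta_2<\theta_3<1/4$ of the ballot, we prove a dichotomy: the problem is NP-complete if $\theta_1+\theta_2>\theta_3$ and $(\theta_2-\theta_1)/(\theta_3-\theta_2)$ is irrational, and it is in P otherwise. Allowing top-truncated ballots, rounded up or down, removes this hardness. We also show that one maverick makes weighted manipulation and bribery of 3-candidate eliminate(veto) NP-complete with complete votes.

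## 1 Introduction

Since the work of Bartholdi, Tovey, and Trick [1], computational hardness has been studied as a defence against strategic voting. This defence often fails when preferences are single-peaked [2, 6]. In principle, though, single-peakedness can also strengthen it, because the restriction binds the manipulators too. Faliszewski et al. [6] built an artificial system in which manipulation is in P in general and NP-complete in single-peaked electorates. They conjectured that no existing, natural system behaves this way.

Menon and Larson [12] showed that eliminate(veto) does, if voters have weights and may truncate their ballots. They noted that the conjecture concerned complete votes. Fitzsimmons and Hemaspaandra [7] then showed that this hardness disappears under the standard definition of single-peakedness with ties. One might therefore suspect that the effect comes from the treatment of unranked candidates, or from large weights.

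We show that it occurs among positional scoring rules with complete, unweighted votes. For example, give 3 points to the top $10\%$ of each ballot, 2 points down to $10\sqrt2\,\%$, 1 point down to $20\%$, and nothing below. This rule is easy to manipulate in general and NP-complete to manipulate in single-peaked electorates. If the middle cut-off is moved to $14\%$, it is easy in both.

Our results are as follows.

1. For any four distinct integer scores, there are scoring rules using these scores whose unweighted manipulation problem rises from P to NP-complete under single-peakedness (Theorem 2). Four is the minimum unless P = NP (Theorem 1).
2. We classify all four-score rules with cut-offs at algebraic fractions of the ballot below $1/4$ (Corollary 1).
3. With complete votes and one maverick, weighted manipulation and bribery of 3-candidate eliminate(veto) are NP-complete (Theorem 3). Unless P = NP, this refutes two polynomial-time claims in [12].
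4. The hard rules of item 1 become easy when ballots may be truncated and are rounded up or down (Theorem 4).

We do not claim that one of our hard scoring rules is in actual use. They do show that the conjecture of [6] fails, unless P = NP, for any meaning of "natural" that covers all pure scoring rules.

**Related Work.** Two lines of work are closest to this one. The first studies manipulation under domain restrictions, in the model of Walsh [14]. Weighted manipulation of a fixed scoring vector is classified both in general [8] and in single-peaked electorates [2, 6]. There the restriction never raises the complexity. Mavericks are studied in [5], and truncated ballots in [7, 12, 13].

The second studies unweighted manipulation. Hemaspaandra and Schnoor [9] give the general-case algorithm for scoring rules with boundedly many distinct scores. In single-peaked electorates, algorithms are known for veto and for Borda with two manipulators [15]; see the survey [4]. We know of no earlier scoring rule that single-peakedness makes harder to manipulate.

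## 2 Preliminaries

### 2.1 Elections, Voting Rules, and Preferences

There are $m$ candidates, arranged on an axis that is part of the input. A vote is *single-peaked* if each of its prefixes is an interval of the axis. Votes are complete except in Section 5. In a *1-maverick* electorate, at most one vote fails to be single-peaked.

**Definition 1.** A *$d$-step rule* has fixed positive integers $w_1,\dots,w_d$ and cut-offs $1\le k_1<\dots<k_d<m$, computable in time polynomial in $m$. Rank $r$ earns $\alpha_r=\sum_{t:\,k_t\ge r}w_t$ points, and the candidates with the most points win. It is a *percentile rule* if $k_t=\theta_tm+O(1)$ for constants $0<\theta_1<\dots<\theta_d<1$.

A $d$-step rule has $d+1$ distinct scores. We write $W=\sum_t w_t$ and scale so that $\gcd(w_1,\dots,w_d)=1$. We consider only large $m$, since unweighted manipulation with boundedly many candidates is in P by enumeration.

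Our results hold for any rounding of the cut-offs. In particular, the rule can be *pure*, meaning that each scoring vector arises from the previous one by inserting an entry. To achieve this, always insert the score that is furthest below its share.

*Eliminate(veto)* repeatedly removes a candidate who is ranked last by the greatest weight of voters, until one candidate remains.

### 2.2 Manipulative Actions

In *unweighted coalitional manipulation* (UCM), we are given a list $S$ of votes, a number $n$ of manipulators in unary, and a candidate $p$. We ask whether $n$ further votes can make $p$ a winner. CWCM is the version in which all voters have weights, written in binary. *Weighted bribery* asks whether changing at most a given number of weighted votes can make $p$ win. A domain restriction applies both to the input and to the resulting election.

We use the following result for the general case.

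**Fact 1** ([9, Theorem 2.1]). *Without a domain restriction, UCM is in P for every polynomial-time computable scoring rule, pure or not, whose vectors have boundedly many distinct entries.*

### 2.3 Computational Complexity

We reduce from two NP-complete problems. *Partition* asks whether positive integers with sum $2K$ have a subcollection with sum $K$.

*Planar Monotone 3-SAT* [11] asks whether a formula of the following form is satisfiable. Each clause has at most three literals, all positive or all negative. The formula comes with a crossing-free drawing in which variables are disjoint segments of a horizontal line. Positive clauses are horizontal segments above the line, and negative clauses are horizontal segments below it. Vertical *legs* join clauses to their variables. By doubling and slightly moving legs, we may assume that every clause has three legs and that all legs have distinct positive even coordinates of polynomial size.

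## 3 Manipulation in Single-Peaked Electorates

We first write UCM as an integer system. We then give the easy cases, followed by the hard ones.

Identify the candidates with consecutive integers so that $p=0$. As in [7, 15], we may assume that all manipulators rank $p$ first. Indeed, $p$ and the candidates above it form an interval with $p$ at one end. Reordering this interval outwards from $p$ does not reduce $p$'s lead over anyone.

Candidate $x\ne0$ may then receive at most
$$c(x)=\mathrm{score}_S(p)+nW-\mathrm{score}_S(x)$$
points from the manipulators. We call $c(x)$ its *capacity*, and put $c(x)=0$ if $x$ is not a candidate.

Let $X_t(i)$ and $Y_t(i)$ count the manipulators who place $-i$ and $i$, respectively, among their top $k_t$. Both are defined to be $0$ for $i\ge k_t$.

**Lemma 1.** *A successful manipulation exists if and only if the following system has a solution with values in $\{0,\dots,n\}$:*

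- (a) $X_t(i)+Y_t(k_t-i)=n$ for $1\le i<k_t$;
- (b) $X_t$ and $Y_t$ are nonincreasing;
- (c) $X_t(i)\le X_{t+1}(i)$ and $Y_t(i)\le Y_{t+1}(i)$ for $t<d$ and $i\ge1$;
- (d) $\sum_tw_tX_t(i)\le c(-i)$ and $\sum_tw_tY_t(i)\le c(i)$ for $i\ge1$.

*Proof.* An interval of $k_t$ integers containing $0$ contains exactly one of $-i$ and $k_t-i$. So (a) is necessary, and (b)–(d) clearly are.

Conversely, given a solution and $\nu\in\{1,\dots,n\}$, let
$$I_t=\{0\}\cup\{-i:X_t(i)\ge\nu\}\cup\{j:Y_t(j)\ge n+1-\nu\}.$$
This set has $k_t$ elements by (a), is an interval by (b), and consists of candidates by (d). The sets are nested by (c), so they are prefixes of a single-peaked vote with peak $0$. Give this vote to manipulator $\nu$. The resulting counts are $X$ and $Y$, so $p$ wins by (d). ∎

### 3.1 Easy Cases

The next lemma is a standard encoding; compare [10].

**Lemma 2.** *Consider a system over $\{0,\dots,n\}$ whose constraints have the form $\phi(u,v)\le c$. Here $u,v$ are variables, possibly equal, and $\phi$ is efficiently computable and either nondecreasing or nonincreasing in each argument. Feasibility can be decided in time polynomial in $n$ and the size of the system.*

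*Proof.* Use Boolean variables $[u\ge s]$ with the implications $[u\ge s+1]\to[u\ge s]$, making $[u\ge0]$ true and $[u\ge n+1]$ false. A pair of values that violates a constraint is the corner of a quadrant of violating pairs. One clause with two literals excludes that quadrant. This gives an equivalent 2-SAT instance. ∎

**Theorem 1.** *In single-peaked electorates, UCM with complete votes is in P for:*

1. *every $d$-step rule with $d\le2$;*
2. *every 3-step rule for which $k_1+k_2-k_3$ is bounded above by a constant;*
3. *every percentile rule whose differences $\theta_t-\theta_1$ are integer multiples of one real number $\gamma>0$.*

*Proof.* Use (a) to express $Y$ in terms of $X$. Part 1 follows from Lemma 2.

For part 2, only the constraints (d) with $i<k_1$ have three terms. Let $r=\min(k_1-1,\,k_3-k_2)$. Try all values of $X_3(i)$ and $Y_3(i)$ for $r<i\le k_1$. There are boundedly many of these variables.

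Now let $i\le r$. Since $k_3-i\ge k_2$, both $Y_1$ and $Y_2$ vanish at $k_3-i$. The capacity of candidate $k_3-i$ therefore says only that $X_3(i)\ge\ell_i$, for a known integer $\ell_i$. The other lower bounds on $X_3(i)$ are $X_2(i)$ and $X_3(i+1)$. Hence any solution remains a solution if, for all $i\le r$, we lower $X_3(i)$ to
$$\max\{X_2(i),\,X_3(r+1),\,\ell_i,\dots,\ell_r\}.$$
Treat $Y_3(1),\dots,Y_3(r)$ symmetrically. Since $k_3-r>k_1>r$, the two replacements affect different variables, and neither affects a guessed one. After substitution, every constraint has at most two nonconstant terms, each monotone in one variable. Lemma 2 applies.

For part 3, let $q=\lfloor\gamma m\rfloor$ and put $X_t(i)$ in bucket $i\bmod q$. Each bucket has $O(1)$ variables. Every difference $k_t-k_s$ is within $O(1)$ of a multiple of $q$, so each constraint involves only buckets at bounded cyclic distance. Guess the values in a bounded run of buckets and use dynamic programming around the cycle. There are $(n+1)^{O(1)}$ states per bucket. ∎

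### 3.2 Hard Cases

For a 3-step percentile rule, let $\rho=(\theta_2-\theta_1)/(\theta_3-\theta_2)$. Call $\rho$ *Diophantine* if there are $\delta,\kappa>0$ such that $|i\rho-j|\ge\delta|i|^{-\kappa}$ for all integers $i\neq0$ and $j$. Almost every real number is Diophantine. By Liouville's theorem, so is every algebraic irrational.

**Theorem 2.** *Fix a 3-step percentile rule with $\theta_3<1/4$, $\theta_1+\theta_2>\theta_3$, and $\rho$ Diophantine. In single-peaked electorates, UCM with complete votes is NP-complete for this rule.*

Membership in NP is clear. For hardness, we first show that single-peaked voters can create the capacities we need. We then turn a planar formula into a sequence of simple steps, lay these steps out along the axis, and encode them in the system of Lemma 1.

#### Setting the capacities

**Lemma 3.** *Suppose that $d=3$ and the axis contains $[-2k_3,2k_3]$. Let integers $c(x)\in[0,nW]$ be given for $0<|x|\le k_3$. In time polynomial in $m$ and $n$, we can construct complete single-peaked votes that produce these capacities and make all other capacities nonnegative.*

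*Proof.* For $-2k_3\le u\le k_3$ and $t\in\{1,2,3\}$, let $V(u,t)$ be the vote that begins
$$u+1\succ u+2\succ\dots\succ u+k_t-1\succ u\succ u+k_t,$$
continues to the right end of the axis, and then continues to the left end. It gives points only to $[u,u+k_3-1]$, in a pattern independent of $u$. Take $R$ copies of each such vote. All candidates in $[-k_3,k_3]$ then have the same score, and nobody has more.

Swapping $u$ and $u+k_t$ in $V(u,t)$ preserves single-peakedness and moves $w_t$ points from $u$ to $u+k_t$. Given $x\in[-k_3,k_3]$, make this swap for $u=x-k_t,\,x-2k_t,\dots$, ending with the first $u<-k_3$. This operation adds $w_t$ points to $x$. Its only other effect is to take points from a candidate outside $[-k_3,k_3]$.

Since $\gcd(w_1,w_2,w_3)=1$, there is a constant $\Gamma$ such that every integer at least $\Gamma$ is a nonnegative integer combination of the $w_t$. Add $\Gamma$ points to $p$ and $\Gamma+nW-c(x)$ points to each other $x\in[-k_3,k_3]$. Each operation uses at most one copy of each vote, so $R=(2k_3+1)(\Gamma+nW)$ suffices. ∎

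#### Track programs

A *track program* has tracks $1,\dots,D$ and a sequence of $N$ steps. Between consecutive steps, specified tracks are *live*. None is live at the beginning or the end. Each step acts on an interval $J=[\lambda,\mu]$ of tracks and does not change liveness outside $J$. Its *inputs* and *outputs* are the tracks of $J$ that are live before and after it, respectively.

A *run* gives every track a truth value between each two consecutive steps. Tracks that are not live are false. At each step, true tracks outside $J$ must stay true, and the step's condition must hold.

| Step | Inputs | Outputs | Condition |
|---|---|---|---|
| Source, $J=\{\tau\}$ | none | $\tau$ | the output is true |
| Sink, $J=\{\tau\}$ | $\tau$ | none | the input is false |
| Copy | any | any | if some input is true, all outputs are |
| Split, $\lambda<\tau<\mu$ | $\tau$ | $\lambda,\mu$ | if the input is true, some output is |
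| Join, $\lambda<\tau<\mu$ | $\lambda,\mu$ | $\tau$ | if both inputs are true, the output is |

**Lemma 4.** *Deciding whether a track program has a run is NP-hard.*

*Proof.* Sweep a drawing of a Planar Monotone 3-SAT instance from top to bottom, using horizontal coordinates as tracks.

- For a positive clause with legs $x_1<x_2<x_3$, use a Source at $x_1+1$. Split it into $x_1$ and $x_2+1$, then split the latter into $x_2$ and $x_3$.
- For a variable, use a Copy from its upper legs to its lower legs.
- For a negative clause with legs $x_1<x_2<x_3$, join $x_2$ and $x_3$ into $x_2+1$. Join that track and $x_1$ into $x_1+1$, then apply a Sink.

The drawing has no crossings, so no other live track lies in the interval of a step.

A satisfying assignment gives a run in which every leg carries the value of its variable. The auxiliary tracks carry the corresponding disjunctions and conjunctions. Conversely, given a run, make a variable true exactly when its Copy has a true input. Every positive clause then has a true variable. A negative clause whose variables were all true would violate its Sink. ∎

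#### Choosing sites

Fix a track program. We take $m$ to be a sufficiently large polynomial in $ND$. All implicit constants depend only on the rule.

Put $g=k_2-k_1$ and $h=k_3-k_2$. Fix $\varepsilon>0$ smaller than $\theta_2-\theta_1$, $\theta_3-\theta_2$, and $(\theta_1+\theta_2-\theta_3)/3$. With $e=\lfloor\varepsilon m\rfloor$, we have
$$D<e<\min(g,h),\qquad 3e+h<k_1. \tag{1}$$

Start at $v_0=e+1$ and define
$$v_{\ell+1}=\begin{cases}v_\ell+g&\text{if }v_\ell\le e+h,\\ v_\ell-h&\text{otherwise.}\end{cases}$$
This is rotation by $g$ on $(e,e+g+h]$, viewed as a circle. As $m$ grows, $g/(g+h)$ tends to an irrational number, and the arc $(e+h,2e+h]$ tends to a fixed positive fraction of the circle. Irrational rotations have dense orbits. So there is a constant $H$ such that, for large $m$, any $H$ consecutive terms include one in this arc.

Choose $N$ terms in the arc, with indices at least three apart, and call them *forks*. In order, they correspond to the steps of the program. End the sequence at $v_M$, two terms after the last fork. We can ensure that $M=O(N)$.

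By (1), a fork $F$ is followed by $B=F-h$ and then by $G=F-h+g$. We add the point $A=F+g$, which gives a second route from $F$ to $G$. The *sites* are $v_0,\dots,v_M$ and these $N$ added points.

Call $v_0+ig-jh$, for $|i|,|j|\le M+1$, a *lattice point* of *level* $i+j$. Every site is a lattice point. Each level from $0$ to $M$ has one site, except that the level after a fork has two, namely $A$ and $B$.

Since $\rho$ is Diophantine, lattice points with different pairs $(i,j)$ differ by at least $\Omega(m/M^\kappa)-O(M)$. Let $\Lambda=C(ND)^2$, where $C$ is an integer constant fixed in Lemma 6. A polynomially large $m$ ensures that
$$\text{lattice points with different pairs differ by more than }\Lambda+D. \tag{2}$$

#### A Boolean formula on the sites

For every site $v$, track $\tau$, and index $t$ with $v+\tau<k_t$, introduce a Boolean variable $z_t(v,\tau)$. By (1), $z_2$ and $z_3$ always exist. The variable $z_1$ exists whenever $v\le2e+h$, which covers every site $v$ for which $v+g$ is a site.

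At each site we divide the tracks into intervals called *blocks*. Each block has one of three modes, given by offsets $(o_1,o_2,o_3)$:
$$\textit{plain}=(0,1,2),\qquad\textit{half}=(0,1,1),\qquad\textit{full}=(0,0,0).$$
By default, every track is its own block, half at forks and plain at other sites. For each step, we make its site $B$ full on all live tracks outside $J$. Inside $J$ we make the following changes.

| Step | At $F$ | At $A$ | At $B$ |
|---|---|---|---|
| Source | $\tau$ full | none | $\tau$ full |
| Sink | none | $\tau$ half | none |
| Copy | none | $J$ one plain block | each output full |
| Split | $\tau$ plain, $\mu$ full | $[\lambda,\tau]$ one plain block | $[\tau,\mu]$ one plain block, $\lambda$ full |
| Join | $\mu$ plain | $[\lambda,\tau]$ one plain block, $\mu$ half | $[\tau,\mu]$ one plain block |

The formula $\Psi$ has the following clauses on the variables that exist.

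- (C1) For each site $v$ and track $\tau$, not all $z_t(v,\tau)$ are true.
- (C2) For each $u\ne v_0$ and track $\tau$, at least one of $z_1(u-g,\tau)$, $z_2(u,\tau)$, $z_3(u+h,\tau)$ is true. There is no clause if none of the three exists.
- (C3) $z_t(v,\tau+1)\to z_t(v,\tau)$ when the two tracks share a block at $v$.
- (C4) $z_t(v,\tau)\to z_{t+1}(v,\tau)$ when the block has $o_t=o_{t+1}$.

**Lemma 5.** *$\Psi$ is satisfiable if and only if the track program has a run.*

*Proof.* Call $1$ an *exit* of $v$ if $v+g$ is a site, and call $3$ an exit if $v-h$ is a site. By (2), a fork has both exits, $v_M$ has none, and every other site has one. The exit of $A$ is $3$, and that of $B$ is $1$. On each track, write $\mathrm{in}(v)=z_2(v)$, and write $\mathrm{out}_t(v)=\neg z_t(v)$ for an exit $t$. We omit $t$ when it is unique.

The points $u-g$ and $u+h$ lie one level below $u$, so both are sites only when $u$ is one of the sites $G$. Thus (C2) says exactly the following on each track:

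- $z_1$ and $z_3$ are true wherever they exist and are not exits;
- $\mathrm{out}(A)\wedge\mathrm{out}(B)\to\mathrm{in}(G)$;
- every other out-value implies the in-value of the site to which it leads.

Given this, (C1) says that $\mathrm{in}\to\mathrm{out}$ at a site with one exit, that $\mathrm{in}\to\mathrm{out}_1\vee\mathrm{out}_3$ at a fork, and that $\mathrm{in}(v_M)$ is false. Adding (C3) and (C4) has four consequences.

1. At $F$, half mode forces $\mathrm{in}\to\mathrm{out}_1$, and full mode forces $\mathrm{out}_1$.
2. At $A$, half mode forces $\mathrm{in}$ to be false.
3. At $B$, full mode forces $\mathrm{out}$.
4. In a block at $A$ or $B$, one true in-value makes every out-value true. Indeed, (C3) carries the in-value to the first track of the block, and its contrapositive carries the resulting out-value to all the others.

Suppose that $\Psi$ is satisfied. Give the live tracks before each step the values $\mathrm{in}(F)$. A true value at $G$ propagates to the next fork, so it suffices to check each step from $F$ to $G$.

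A true live track outside $J$ passes through $A$, while $\mathrm{out}(B)$ is forced. It is therefore true at $G$. The conditions for Source, Sink, and Copy follow in the same way from 1–4.

In a Split, a true input reaches $A$ or $B$ on track $\tau$. In the first case, $\mathrm{out}(A)$ is true on $\lambda$, where $\mathrm{out}(B)$ is forced. In the second, $\mathrm{out}(B)$ is true on $\mu$, where the full mode at $F$ forces $\mathrm{out}(A)$. So some output is true.

In a Join, a true input on $\lambda$ makes $\mathrm{out}(A)$ true on $\tau$. A true input on $\mu$ cannot enter $A$, so it enters $B$ and makes $\mathrm{out}(B)$ true on $\tau$. Together they force the output. We thus have a run.

Conversely, take a run. Make every non-exit $z_1$ and $z_3$ true. At all sites other than the $A$'s and $B$'s, let $\mathrm{in}$ be the current value of the track. If such a site has one exit, let $\mathrm{out}=\mathrm{in}$.

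At a fork, set $(\mathrm{out}_1,\mathrm{out}_3)$ to $(\mathrm{in},\text{false})$ on half tracks and to $(\text{true},\text{false})$ on full tracks. On a plain track, make both false if the input is false, and otherwise make exactly one true. A Join uses exit 3. A Split uses exit 1 if its output $\lambda$ is true, and exit 3 otherwise.

On each block of $A$ and $B$, set all in-values and out-values to the disjunction of the values arriving from $F$. The one exception is that $\mathrm{out}(B)$ is true on full tracks. No true value arrives on a half track of $A$, so (C1), (C3), and (C4) hold. So does (C2), except possibly at the sites $G$.

To check these, note that $\mathrm{out}(B)$ can be true only on a full track or in the block $[\tau,\mu]$ of a Split or Join. On a full track of $B$, the construction makes $\mathrm{out}(A)$ true only if the run's next value on that track is true. In a Split, the block of $B$ is true only if exit 3 was used. Then output $\mu$ is true, and $\mathrm{out}(A)$ is false on $[\tau,\mu)$. In a Join, $\mathrm{out}(A)$ is false on $(\tau,\mu]$, and both out-values are true on $\tau$ only if both inputs are. Hence $\Psi$ is satisfied. ∎

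#### From the formula to the election

Call the positions $v+\tau$, for sites $v$ and tracks $\tau$, *active*. By (2), the blocks become disjoint intervals of active positions. Let $n$ be three times the number of blocks. For $i\ge1$, let $\beta(i)$ be three times the number of blocks all of whose positions exceed $i$.

For $i<k_t$, define $f_t(i)=\beta(i)+o_t$ if $i$ lies in a block with offsets $o$, and $f_t(i)=\beta(i)$ if $i$ is inactive. Put
$$y_t(i)=X_t(i)-f_t(i),\qquad W_i=\sum_{t:\,k_t>i}w_t.$$
Choose the capacities so that, using (a), the constraints (d) for $1\le i,j<k_3$ become
$$\sum_{t:\,k_t>i}w_t\,y_t(i)\le\begin{cases}W_i-1&\text{if $i$ is active,}\\0&\text{otherwise,}\end{cases}\tag{L}$$
$$\sum_{t:\,k_t>j}w_t\,y_t(k_t-j)\ge\begin{cases}1&\text{if $j=k_2-u-\tau$ for a clause $(u,\tau)$ of (C2),}\\0&\text{otherwise.}\end{cases}\tag{R}$$
For $j=k_2-u-\tau$, the three arguments $k_t-j$ are $u-g+\tau$, $u+\tau$, and $u+h+\tau$, matching (C2).

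We have $0\le f_t\le n$ everywhere and $f_t\le n-1$ at active positions. So these capacities lie in $[0,nW]$. Set $c(\pm k_3)=0$. Since $\theta_3<1/4$, we have $m>4k_3$, and Lemma 3 supplies the votes $S$.

We intend $y$ to equal $z$ at active positions and $0$ elsewhere. The danger is that the manipulators satisfy (R) by raising $y$ at an inactive position. The next lemma rules this out.

**Lemma 6.** *If $C$ is large enough, every solution of (a)–(d) has the following property. Whenever $u$ is a lattice point that is not a site, $\tau$ is a track, and $1\le u+\tau<k_t$, we have $y_t(u+\tau)\le0$.*

*Proof.* Multiply (R) by $k_3-j$ and sum over $j$. This gives
$$\sum_{i=1}^{k_3-1}\Phi(i)\ge0,\qquad\text{where }\Phi(i)=\sum_{t:\,k_t>i}w_t\,y_t(i)\,(k_3-k_t+i).$$
With all sums restricted to indices whose cut-off exceeds $i$, the identity behind Chebyshev's sum inequality reads
$$W_i\Phi(i)=\Big(\sum_tw_ty_t(i)\Big)\Big(\sum_tw_t(k_3-k_t+i)\Big)-\sum_{s<t}w_sw_t\big(y_t(i)-y_s(i)\big)(k_t-k_s).$$

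Let $i$ be inactive. The first product is nonpositive by (L). By (c), $y_t(i)$ is nondecreasing in $t$. Hence $\Phi(i)\le0$.

Call an inactive $i$ *bad* if $y_3(i)\ge1$. In that case (L) gives some $s<3$ with $y_s(i)<0$, and so $\Phi(i)\le-h/W$.

There are $U=O(ND)$ active positions, and each has $\Phi(i)\le Wnk_3$. The number of bad positions is therefore at most $W^2nUk_3/h$. As $n\le3U$ and $k_3/h=O(1)$, this is at most $\Lambda=C(ND)^2$ for a constant $C$ independent of $m$.

Now let $i=u+\tau$ be as in the statement. By (2), the interval $[i-\Lambda,i]$ contains no active position. If $i\le\Lambda$, every block lies beyond $i$, so $f_t(i)=n$ and the claim follows. Otherwise, one of the $\Lambda+1$ positions in this interval, say $i'$, is not bad. Then
$$X_t(i)\le X_3(i)\le X_3(i')\le\beta(i')=\beta(i)=f_t(i).\qquad∎$$

**Proof of Theorem 2.** The construction takes polynomial time. By Lemmas 1, 4, and 5, it remains to show that (a)–(d) is solvable exactly when $\Psi$ is satisfiable.

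Given a solution, make $z_t(v,\tau)$ true exactly when $y_t(v+\tau)\ge1$. Then (L) gives (C1). Each constraint (R) with right-hand side $1$ has a positive term. By Lemma 6 that term belongs to a site, which gives (C2). Since $f_t$ is constant on a block, (b) gives (C3). Since equal offsets give $f_t=f_{t+1}$, (c) gives (C4).

Conversely, given a satisfying assignment, set $y_t(v+\tau)=z_t(v,\tau)\in\{0,1\}$, set $y=0$ elsewhere, and define $Y$ by (a). All values of $X$ and $Y$ lie in $\{0,\dots,n\}$. Clauses (C1) and (C2) give (L) and (R). The remaining constraints (d) hold because all capacities are nonnegative.

Suppose that $i<i'$ do not share a block. Then the definition of $\beta$ gives
$$X_s(i)\ge\beta(i)\ge X_t(i')\qquad(i<k_s,\ i'<k_t). \tag{3}$$
Together with (C3), this proves (b). The offsets and (C4) prove (c) for $X$. For $Y$, condition (c) says that $X_t(k_t-j)\ge X_{t+1}(k_{t+1}-j)$ for $j<k_t$. These two arguments differ by $g$ or $h$, both of which exceed $D$, so (3) applies. ∎

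**Corollary 1.** *Fix a 3-step percentile rule with algebraic $\theta_1<\theta_2<\theta_3<1/4$. UCM with complete votes is in P in the general case. In single-peaked electorates, it is NP-complete if $\theta_1+\theta_2>\theta_3$ and $\rho$ is irrational, and it is in P otherwise.*

*Proof.* Use Fact 1, Theorem 2, and parts 2 and 3 of Theorem 1. ∎

The coalition in Theorem 2 must be allowed to grow, unless P = NP. A vote's effect is determined by three intervals, so a bounded coalition has only polynomially many options.

## 4 Manipulation and Bribery in Nearly Single-Peaked Electorates

With complete votes, boundedly many candidates, and a unique winner, CWCM for eliminate(veto) is in P both in general [3] and in single-peaked electorates [12]. We show that it is hard between these two domains. The reduction forces an even split of vetoes, an idea related to the hardness of veto with one maverick [5].

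**Theorem 3.** *In 1-maverick electorates with complete votes, CWCM and weighted bribery are NP-complete for 3-candidate eliminate(veto), under any polynomial-time tie-breaking.*

*Proof.* Both problems are in NP. Take a Partition instance $s_1,\dots,s_n$ with sum $2K$, and let $Z=8K$. The axis is $a,b,p$. The voters are:

- $2n$ voters of weight $Z$ voting $b\succ a\succ p$;
- $2n$ voters of weight $Z$ voting $b\succ p\succ a$;
- one maverick of weight $2nZ+2K+1$ voting $p\succ a\succ b$;
- $n$ *item voters*, of weights $2s_1,\dots,2s_n$.

The total weight is $6nZ+6K+1$. For CWCM, the item voters are the manipulators. For bribery, they initially vote $b\succ a\succ p$, and the budget is $n$.

Given a partition, let one part vote $b\succ a\succ p$ and the other $b\succ p\succ a$. Then $a$ and $p$ are each ranked last by weight $2nZ+2K$, and $b$ by one more. So $b$ is eliminated. The maverick's veto passes to $a$, and $p$ wins. No ties occur.

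Conversely, suppose that $p$ wins. The voters who prefer $p$ to $b$ weigh at most $(2nZ+2K+1)+nZ$, which is less than half the total. So $b$ must be eliminated first, and at least a third of the weight must rank it last. Only one voter can rank $b$ last, and only the original maverick is heavy enough.

The other voters have even weights summing to $4nZ+4K$. Neither $a$ nor $p$ is ranked last by weight more than $2nZ+2K+1$, so each is ranked last by exactly $2nZ+2K$. The item voters who rank $a$ last therefore have total weight congruent to $2K$ modulo $8K$. This weight is at most $4K$, so it equals $2K$, which gives a partition. ∎

The first parts of Theorems 9 and 15 in the arXiv version of [12] place these two problems in P. They cannot hold unless P = NP. The manipulation argument there assumes that all manipulators can cast the same single-peaked vote. In the instance above, they succeed only by voting differently.

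## 5 Does the Protection Survive Top-Truncated Voting?

A top-truncated vote ranks only $\ell<m$ candidates. Under *round-up*, rank $r\le\ell$ earns $\alpha_r$. Under *round-down*, it earns $\alpha_{r+s}$, where $s=m-1-\ell$. In both schemes, unranked candidates earn $\alpha_m=0$ [12, 13].

For weighted 3-candidate scoring rules, round-down preserves or creates hardness in single-peaked electorates [12]. For the rules of Theorem 2 it has the opposite effect.

**Theorem 4.** *For every 3-step rule, UCM in single-peaked electorates with top-truncated votes is in P under both round-up and round-down.*

*Proof.* Under round-up, ranking only $p$ is optimal, as observed in [12, 13].

Under round-down, a vote acts as if its cut-offs were $k_t-s$, with nonpositive cut-offs discarded. A complete vote has $s=0$. We may again assume that $p$ is ranked first, since a vote that omits $p$ never increases its lead. Further truncation that preserves $p$'s score raises no other score, and a vote with $s\ge k_3$ gives no points at all. So we need only $s\in\{k_1-1,k_2-1,k_3-1\}$.

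With $g=k_2-k_1$ and $h=k_3-k_2$, this leaves three types of vote. All intervals below contain $p$.

1. Give $w_1$ to $p$, a further $w_2$ to an interval of size $g+1$, and a further $w_3$ to an enclosing interval of size $g+h+1$.
2. Give $w_2$ to $p$ and a further $w_3$ to an interval of size $h+1$.
3. Give $w_3$ to $p$ alone.

Try all numbers of manipulators of each type. This fixes the capacities. Write (a)–(c) separately for types 1 and 2, and add their contributions in (d). The proof of Lemma 1 shows that this system is exact.

Let $r=\min(g,h)$. Only candidates at distance $i\le r$ from $p$ have three terms in (d). For these $i$, the position at distance $g+h+1-i$ on the other side can be reached only by the longest interval. We can therefore proceed as in part 2 of Theorem 1. Guess the two counts for the longest interval at distance $r+1$. Replace each of its counts at distance $i\le r$ by the maximum of a known constant and the corresponding count for the interval nested inside it. Every constraint now has at most two nonconstant monotone terms, and Lemma 2 applies. ∎

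## 6 Conclusion and Future Work

Single-peakedness can make a scoring rule hard to manipulate even when votes are complete and unweighted. Four distinct scores suffice for this, and three do not unless P = NP. For our hard rules, manipulation becomes easy again if voters may either leave the single-peaked domain or truncate their ballots under round-up or round-down.

The classification remains incomplete when $\theta_3\ge1/4$, when there are five or more scores, and when $\rho$ is irrational but not Diophantine. We have also not treated truncated ballots under the average-score scheme of [12, 13].
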